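# Tight Bounds for Unregularized Performative Reinforcement Learning in Gradually Shifting Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative reinforcement learning, a deployed policy gradually changes the rewards and transitions of its environment, and the learner seeks a *stable* policy, one that is optimal in the environment it induces. Retraining methods rely on regularization and leave a suboptimality gap that further training does not reduce. We determine the cost of closing this gap. Under the standard sensitivity assumption, the cost is governed by $\kappa/\delta$, where $\kappa$ is an explicit measure of the strength of the response and $\delta$ is the desired gap. Our algorithm, *Anchored Repeated Retraining* (ARR), finds a single stationary $\delta$-stable policy for every $\kappa$ and $\delta$. It deploys $\exp(\tilde O(\kappa/\delta))$ policies, a number that is polynomial in the size of the MDP when $\kappa$, $\delta$ and the discount factor are fixed. We prove that every learner needs $\exp(\Omega(\min\{\kappa/\delta,|S|\}))$ rounds. For performatively *optimal* policies we obtain corresponding upper and lower bounds with exponent $(\kappa/\delta)^2$. When only the number of states $|S|$ grows, stability takes $\exp(\tilde\Theta(\sqrt{|S|}))$ rounds and optimality takes $\exp(\tilde\Theta(|S|))$.

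## 1 Introduction

A learning system that acts on people also changes them, and so changes its own future data. Perdomo et al. (2020) formalized this effect as performative prediction. Mandal et al. (2023) carried it over to reinforcement learning (RL), where the deployed policy alters the rewards and transitions of a Markov decision process (MDP). Rank et al. (2024) let the MDP adjust gradually, so that each environment depends on the deployed policy and on the preceding environment.

Both RL papers look for a stable policy by repeatedly maximizing a regularized return $\langle r,d\rangle-\frac\lambda2\|d\|_2^2$ over occupancy measures $d$. Their convergence proofs need a large $\lambda$, and the policy they reach is suboptimal by an amount that scales with $\lambda$. For this reason, attainable approximation quality is the first criterion by which Rank et al. compare algorithms.

However, this leaves open how hard the unregularized problem is. Let $\iota$ measure the influence of the policy on the next environment and $\epsilon<1$ the influence of the previous environment. Let $H=1/(1-\gamma)$ be the effective horizon, scale returns to $[0,1]$, and put

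$$
\kappa=\frac{\iota H^2\sqrt{|S|}}{1-\epsilon}\quad\text{in general},\qquad\qquad \kappa=\frac{\iota H}{1-\epsilon}\quad\text{if only the rewards respond.}\tag{1}
$$

The best guarantee stated by Rank et al. is a gap of $O(\kappa|S|^2H^3)$. A gap of $3\kappa$ is easy to obtain, because performative effects cannot move any return by more than $\sqrt2\kappa$ (Section 2). The real question concerns gaps $\delta$ well below $\kappa$, where the response of the environment can no longer be ignored. To our knowledge, no earlier method for finding a single policy reaches this regime in general, short of a search that is exponential in the size of the MDP.

**Table 1: Overview of the results.** Here $n=|S||A|$. A *probe* holds one policy for $\tilde O(1/(1-\epsilon))$ rounds. The lower bounds hold even when the environment is observed exactly.

| Goal | Method | Gap | Cost |
|---|---|---|---|
| Stability | Delayed retraining (Rank et al.) | $O(\kappa\lvert S\rvert^2H^3)$ | logarithmically many probes |
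| Stability | One best response | $3\kappa$ | one probe |
| Stability | ARR (Theorems 1, 2) | any $\delta\le\kappa$ | $(nH)^{O(\kappa/\delta+\kappa\ln(e+\kappa H))}$ probes |
| Stability | Any learner (Theorem 3) | $\delta$ | $\lvert A\rvert^{\Omega(\min\{\kappa/\delta,\lvert S\rvert\})}$ rounds |
| Optimality | Sparse search (Theorem 4) | any $\delta\le\kappa$ | $n^{O(\kappa^2/\delta^2)}$ probes |
| Optimality | Any learner (Theorem 4) | $\delta$ | $\lvert A\rvert^{\Omega(\min\{\kappa^2/\delta^2,\lvert S\rvert\})}$ rounds |

**Contributions.**

- *Algorithm:* ARR is an approximation scheme for unregularized stability. It returns one stationary policy, allows both rewards and transitions to respond, and needs no smallness condition on $\iota$.
- *Lower bound:* The exponent $\kappa/\delta$ is necessary. This identifies its dependence on the accuracy, the sensitivity, the memory of the environment, the horizon and the number of states simultaneously.
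- *Optimality:* Globally optimal policies also admit an approximation scheme, and their exponent is $(\kappa/\delta)^2$. This quantifies what is gained by settling for stability.
- *Finite samples:* If the initial distribution has full support, both schemes work with one sample per round.

### 1.1 Related Work

**Performative RL.** Mandal et al. (2023), Rank et al. (2024) and Mandal and Radanovic (2024) analyze regularized retraining. Chen and Huang (2025) find performatively optimal policies for an entropy-regularized objective when the regularizer dominates the environmental shift. Mandal (2026) studies mixtures of policies and obtains a local form of stability for arbitrary responses. His guarantee against all deviations has a floor proportional to the range of the transition kernels. We keep the sensitivity assumption and obtain a single policy with no floor.

**Performative Prediction.** Our probes use the delayed deployment of Brown et al. (2022). Farina and Perdomo (2026a,b) find stable mixtures efficiently for convex losses. For a single model, Anagnostides et al. (2026) prove PPAD-hardness and a query lower bound exponential in the dimension. Jagadeesan et al. (2022) approach optimality by covering the parameter space. Our bounds show that in RL the exponent is set by $\kappa/\delta$, which can be far smaller than the dimension $n$.

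**Equilibrium Computation.** Enumerating sparse distributions is a classical route to approximate equilibria (Lipton et al., 2003; Barman, 2015). Deligkas et al. (2015) apply it to games with Lipschitz payoffs. It gives exponents of order $1/\delta^2$, and our algorithm for optimality adapts it. The exponent $1/\delta$ for stability needs a different argument. Our lower bound adapts the path construction of Hirsch et al. (1989), which Rubinstein (2016) extended to the Euclidean norm using codewords. We hide the path with random, nearly orthogonal vectors, as in lower bounds for randomized optimization (Woodworth and Srebro, 2016).

## 2 Preliminaries

We use the model of Rank et al. (2024).

**Markov Decision Processes.** The finite state space $S$, the action space $A$ with $|A|\ge2$, the discount factor $\gamma\in(0,1)$ and the initial distribution $\rho$ are fixed and known. An *environment* is a pair $M=(P,r)$, where $P$ is an $n\times|S|$ transition matrix and $r\in[0,1]^n$. On matrices, $\|\cdot\|_2$ is the Frobenius norm. We write $\operatorname{dist}(M,M')=\|P-P'\|_2+\|r-r'\|_2$.

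The normalized occupancy measure of a stationary policy $\pi$ is

$$x^\pi_P(s,a)=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr(s_h=s,\ a_h=a).$$

It is a probability vector, and the unnormalized measure is $d^\pi_P=Hx^\pi_P$. The normalized measures form a polytope $\mathcal C(P)$. Each $x\in\mathcal C(P)$ is generated by the policy $\pi_x(a|s)\propto x(s,a)$, however this policy is completed at unvisited states. The return of $\pi$ is $J_M(\pi)=\langle r,x_P^\pi\rangle\in[0,1]$. Value functions $V$ are left unnormalized.

In round $t$ the learner deploys $\pi_t$, and the environment becomes $M_t=\Phi(\pi_t,M_{t-1})$. The response $\Phi$ is unknown and acts on a closed set $\mathcal M$ of possible environments.

**Sensitivity Assumption.**

**Assumption 1.** There are known $\iota>0$ and $\epsilon\in[0,1)$ such that

$$\operatorname{dist}\big(\Phi(\pi,M),\Phi(\pi',M')\big)\le\iota\,\|d^\pi_Q-d^{\pi'}_Q\|_2+\epsilon\operatorname{dist}(M,M')$$

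for all policies $\pi,\pi'$, all $M,M'\in\mathcal M$, and every kernel $Q$ of an environment in $\mathcal M$.

The sensitivity assumption of Rank et al. implies this one (Appendix A). We say that *only the rewards respond* if all environments in $\mathcal M$ have the same kernel.

The map $\Phi(\pi,\cdot)$ is a contraction, so holding $\pi$ drives the environment to a unique limit $M_\pi=(P_\pi,r_\pi)$. Applying Assumption 1 to two such limits gives

$$\operatorname{dist}(M_\pi,M_{\pi'})\le L\|x_Q^\pi-x_Q^{\pi'}\|_2,\qquad L:=\frac{\iota H}{1-\epsilon}.\tag{2}$$

**Solution Concepts.**

**Definition 1.** A policy $\pi$ is *$\delta$-stable* if $J_{M_\pi}(\pi)\ge J_{M_\pi}(\pi')-\delta$ for all $\pi'$. It is *$\delta$-optimal* if $J_{M_\pi}(\pi)\ge J_{M_{\pi'}}(\pi')-\delta$ for all $\pi'$.

Neither notion involves a regularizer. By Lemma 1 in Appendix A, the returns of a policy in two limiting environments differ by at most $\sqrt2\kappa$. Hence a best response to any one limiting environment is $2\sqrt2\kappa$-stable.

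**Sample Generation Model.** In the *exact setting* the learner observes $M_t$ after round $t$. In the *finite sample setting* it observes tuples $(s,a,r_t(s,a),s')$ with $(s,a)\sim x^{\pi_t}_{P_t}$ and $s'\sim P_t(\cdot|s,a)$.

An *$\eta$-probe* of $\pi$ returns an environment $\hat M$ with $H\sqrt{|S|}\operatorname{dist}(\hat M,M_\pi)\le\eta$. Any two environments are within distance $3\sqrt n$. In the exact setting, a probe is therefore obtained by holding $\pi$ for

$$\Big\lceil (1-\epsilon)^{-1}\ln\big(3H\sqrt{n|S|}/\eta\big)\Big\rceil\tag{3}$$

rounds. The environment is never reset.

## 3 Anchored Repeated Retraining (ARR)

Retraining needs a regularizer with curvature $\lambda\approx\kappa$ in order to contract. Its bias, however, comes from the *slope* of the regularizer. If we penalize $\frac\lambda2\|x-c\|_2^2$ for an *anchor* $c$, the slope at $x$ is $\lambda(x-c)$. A probability vector has at most $k$ entries above $1/k$. A suitable $k$-sparse anchor can therefore reduce every entry of the slope to $\lambda/k$ while keeping the full curvature. A fixed-point argument shows that there is an anchor that does this for the very solution it produces. Taking $k\approx\kappa/\delta$ and trying all sparse anchors gives the exponent $\kappa/\delta$.

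Responding transitions add a second difficulty, since the feasible polytope moves and no amount of curvature controls that movement. We keep the polytope of one reference kernel $P_0$ and move the change in transitions into the reward, as a term $\gamma(P-P_0)V$. This is a form of reward shaping (Ng et al., 1999). It requires the value function $V$ of the unknown solution, and the direct estimate can be too inaccurate by a factor of order $\kappa$. Two sparse corrections, one in the standard basis and one in a singular basis of $P-P_0$, each gain a factor $\sqrt\kappa$.

Set

$$k=\Big\lceil\frac{161\kappa}{\delta}\Big\rceil,\quad\lambda=12\kappa,\quad\ell=6\lambda,\quad I=\lceil\log_2(2kH)\rceil,\quad R_i=2^{1-i},\quad\eta=\frac{\min\{1,\kappa\}}{8kH}.$$

Let $z(x)=\min\{x,1/k\}$ entrywise, and let $Z_m=\{w\in\mathbb Z^m:\|w\|_2^2\le\ell\}$. An *anchor* is a vector in $[0,1]^n$ with at most $k$ nonzero entries, all multiples of $1/(8k^2H)$. The *advantage function* of an MDP is $Q^{\rm opt}(s,a)-V^{\rm opt}(s)$.

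> **Algorithm 1: Anchored Repeated Retraining.** All probes have accuracy $\eta$.
>
> 1. Probe the uniform policy and call the returned kernel $\hat P_0$. Fix any $x_0\in\mathcal C(\hat P_0)$.
> 2. For each anchor $c$ and each sequence $(w_i,w_i')_{0\le i<I}$ in $Z_n\times Z_{|S|}$, do the following.
>
>    **Retrain.** For $i=0,\dots,I-1$:
>    - Probe $\pi_{x_i}$ to obtain $(\hat P,\hat r)$.
>    - Let $U$ be the optimal value function of $\big(\hat P,\ \hat r-\lambda z(x_i)+3\lambda R_iw_i/\sqrt\ell\big)$.
>    - Let $D=\hat P-\hat P_0$, and let $W$ be an orthogonal matrix of right singular vectors of $D$.
>    - Set $g=\hat r+\gamma D\big(U+\tfrac12H\sqrt{|S|}\,R_iWw_i'\big)$.
>    - Set $x_{i+1}=\arg\max_{y\in\mathcal C(\hat P_0)}\ \langle g,y\rangle-\frac\lambda2\|y-c\|_2^2$.
>
>    **Round.** Probe $\pi_{x_I}$ to obtain $(\hat P,\hat r)$. Call $(s,a)$ *admissible* if its advantage in $(\hat P,\hat r-\lambda z(x_I))$ is at least $-6\lambda/k$. Let $y$ be the Euclidean projection of $x_I$ onto the points of $\mathcal C(\hat P_0)$ supported on admissible pairs. Record the candidate $\pi_y$, completed with admissible actions at unvisited states.
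> 3. Probe every candidate. Return one with the least suboptimality in the environment returned by its own probe.

Every state has an action of advantage zero, so the rounding step is always defined.

**Theorem 1** (proof in Appendix B.1). *Suppose Assumption 1 holds and $0<\delta\le\min\{1,\kappa\}$. Then ARR returns a $\delta$-stable policy after at most*

$$(nH)^{O(\kappa/\delta\;+\;\kappa\ln(e+\kappa H))}$$

*probes. In the exact setting, each probe takes $O\big((1-\epsilon)^{-1}\ln(nH(1+\kappa)/\delta)\big)$ rounds. All implied constants are absolute.*

The condition $\delta\le\kappa$ is harmless, since $\iota$ can always be increased. Once $\delta\le1/\ln(e+\kappa H)$, the number of probes is $(nH)^{O(\kappa/\delta)}$. The computation per probe is dominated by solving one MDP, one singular value decomposition and one convex quadratic program.

### 3.1 Finite Sample Guarantees

ARR sees the environment only through probes, and a probe can pool samples over the rounds in which its policy is held. Rank et al. use such pooling in their mixed delayed retraining.

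**Theorem 2** (proof in Appendix B.2). *In the setting of Theorem 1, suppose that $\rho(s)\ge\rho_{\min}>0$ for all $s$, and let $p\in(0,1)$. With one sample per round, ARR returns a $\delta$-stable policy with probability at least $1-p$. The number of probes is unchanged, and each takes*

$$O\big((1-\epsilon)^{-1}\ln(nH(1+\kappa)/\delta)\big)+\operatorname{poly}(n,H,\kappa,1/\delta,1/\rho_{\min})\ln(2/p)$$

*rounds.*

## 4 A Lower Bound for Stability

ARR is an exhaustive search. The next result shows that a cost of this order cannot be avoided, even by a learner that switches policies every round and uses all past data.

**Theorem 3** (proof in Appendix C). *There are absolute constants $c_0,C_0>0$ with the following property. Fix $|S|$, $|A|\ge2$, $\iota>0$, $\epsilon\in[0,1)$, $\gamma\in[1/2,1)$ and $0<\delta\le c_0$. Let $\kappa$ be as in either case of (1), and suppose that $K=\min\{\kappa/\delta,|S|\}\ge C_0$. For every randomized learner that uses at most $|A|^{c_0K}$ rounds in the exact setting, there is an instance of that case, satisfying Assumption 1, on which its output fails to be $\delta$-stable with probability at least $1/2$.*

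The hard instances use the simplest gradual response, $M_t=\epsilon M_{t-1}+(1-\epsilon)M_{\pi_t}$. In the general case their rewards are constant, so the transitions alone account for the factor $H\sqrt{|S|}$ between the two cases of (1).

To compare the bounds, suppose that $C_0\le\kappa/\delta\le|S|$ and $\delta\le\min\{c_0,1/\ln(e+\kappa H)\}$. Apart from the length of one probe, the minimax number of rounds then lies between

$$|A|^{\Omega(\kappa/\delta)}\qquad\text{and}\qquad(|S||A|H)^{O(\kappa/\delta)}.$$

These are polynomially related whenever $|S|$ and $H$ are polynomial in $|A|$. In particular, no learner is polynomial in both the size of the MDP and $1/\delta$. If $\iota,\epsilon,\gamma,|A|$ and a small $\delta$ are fixed, then $\kappa=\Theta(\sqrt{|S|})$ in the general case, and the number of rounds is $\exp(\tilde\Theta(\sqrt{|S|}))$.

## 5 Performatively Optimal Policies

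A stable policy may induce a poor environment, so a learner may prefer a policy that is performatively optimal.

**Theorem 4** (proof in Appendix D).

1. *Under Assumption 1, for $0<\delta\le\min\{1,\kappa\}$, a $\delta$-optimal policy can be found with $n^{O(\kappa^2/\delta^2)}$ probes. The probes can be implemented as in Theorem 1 or Theorem 2.*
2. *Theorem 3 remains true with "$\delta$-optimal" in place of "$\delta$-stable" and with $K=\min\{\kappa^2/\delta^2,|S|\}$.*

Passing from stability to optimality thus squares the exponent. The lower bound rests on the fact that a good policy can be hidden in a ball of radius about $\delta/\kappa$ in occupancy space, with no trace outside the ball. When only $|S|$ grows, optimality in the general case takes $\exp(\tilde\Theta(|S|))$ rounds.

## 6 Conclusion

The approximation floor of regularized retraining can be removed under the usual sensitivity assumption. The price is exponential in $\kappa/\delta$ for stability and in $(\kappa/\delta)^2$ for optimality.

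Our algorithms establish worst-case complexity and are not intended as practical procedures. The upper and lower bounds have different bases, Theorem 1 loses a logarithm in the exponent at coarse accuracy, and Theorem 2 assumes that $\rho$ has full support. The upper bounds also depend on sensitivity being measured in the Euclidean norm. By Theorem 3, substantially faster methods will need additional structure in the response.

# Appendix

## A Basic Estimates

**Relation to the earlier assumption.** Rank et al. bound the changes in $P$ and in $r$ separately, for arbitrary occupancy measures. Adding their two inequalities gives Assumption 1 with $\iota=\iota_p+\iota_r$ and $\epsilon=\max\{\epsilon_p,\epsilon_r\}$. If a policy leaves states unvisited under $Q$, apply their inequalities to kernels of full support that converge to $Q$.

We regard $V\in\mathbb R^S$ also as a vector on pairs, with $V(s,a)=V(s)$. The flow constraints give

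$$\langle x,V-\gamma PV\rangle=(1-\gamma)\langle\rho,V\rangle\qquad\text{for all }x\in\mathcal C(P).\tag{4}$$

Define

$$\Delta(M,M')=\max_{\|V\|_\infty\le H}\|r-r'+\gamma(P-P')V\|_2.$$

This satisfies the triangle inequality, and $\Delta\le H\sqrt{|S|}\operatorname{dist}$. In particular, an $\eta$-probe of $\pi$ has $\Delta(\hat M,M_\pi)\le\eta$.

**Lemma 1.** *Let $\pi,\pi'$ be policies, $M,M'$ environments, and $Q$ the kernel of an environment in $\mathcal M$. Then:*

*(a) $\Delta(M_\pi,M_{\pi'})\le\kappa\|x_Q^\pi-x_Q^{\pi'}\|_2\le\sqrt2\kappa$, and $H\sqrt{|S|}\,\|P_\pi-P_{\pi'}\|_2\le\sqrt2\kappa$.*

*(b) $|J_M(\pi)-J_{M'}(\pi)|\le\Delta(M,M')$.*

*(c) $\|x_P^\pi-x_{P'}^\pi\|_2\le\|x_P^\pi-x_{P'}^\pi\|_1\le H\sqrt{|S|}\,\|P-P'\|_2$.*

*Proof.* Two probability vectors are within Euclidean distance $\sqrt2$. In the general case $\kappa=H\sqrt{|S|}L$, so (a) follows from (2). If only the rewards respond, then $\kappa=L$, $P_\pi=P_{\pi'}$ and $\Delta=\operatorname{dist}$ on $\mathcal M$, so (a) follows again.

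Let $V'$ be the value function of $\pi$ in $M'$. By (4) and the Bellman equation for $V'$,

$$J_M(\pi)-J_{M'}(\pi)=\langle x_P^\pi,\ r+\gamma PV'-V'\rangle=\langle x_P^\pi,\ r-r'+\gamma(P-P')V'\rangle.$$

This proves (b). For (c), use the same identity with $r=r'$ and maximize over $r\in[-1,1]^n$. ∎

## B Proofs for ARR (Section 3)

### B.1 ARR in the Exact Setting (Theorem 1)

*Proof of Theorem 1.* We construct a target policy and show that one branch of the search tracks it. Only the accuracy of the probes is used.

**The target.** Let $P_0$ be the limiting kernel of the uniform policy. For $x\in\mathcal C(P_0)$ write $(P_x,r_x)=M_{\pi_x}$. By (2) with $Q=P_0$, this environment is continuous in $x$ and does not depend on how $\pi_x$ is completed. Let $V_x$ be the optimal value function of the penalized MDP $(P_x,\ r_x-\lambda z(x))$. (The vector $\lambda z(x)$ is the gradient of a Huber penalty.) The advantage function of this MDP is

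$$\psi_x=r_x-\lambda z(x)+\gamma P_xV_x-V_x.$$

It is continuous in $x$, it is nonpositive, and it vanishes for some action at every state. Since $\lambda/k\le1$, we have $\|V_x\|_\infty\le H$.

By Brouwer's theorem, the map $x\mapsto\operatorname{Proj}_{\mathcal C(P_0)}(x+\psi_x)$ has a fixed point $x^*$. Write $M^*=(P^*,r^*)$, $V^*$, $\psi^*$ and $z^*$ for the associated objects. The fixed-point equation says that $x^*$ maximizes $\langle\psi^*,\cdot\rangle$ over $\mathcal C(P_0)$. This maximum is zero, so $\psi^*$ vanishes on the support of $x^*$.

Let $\pi^*$ be $\pi_{x^*}$, completed with actions on which $\psi^*$ vanishes. Then $M_{\pi^*}=M^*$, and at every state $\pi^*$ uses only actions with $\psi^*=0$. Put $\bar x=x^{\pi^*}_{\hat P_0}$. Using Lemma 1(c),

$$\|\bar x-x^*\|_2\le\eta,\qquad\langle\psi^*,\bar x\rangle=0=\max_{y\in\mathcal C(\hat P_0)}\langle\psi^*,y\rangle.\tag{5}$$

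The vector $x^*-z^*$ has at most $k$ nonzero entries. Rounding them down gives an anchor $c$ with

$$\|c+z^*-x^*\|_2\le\frac1{8kH}.\tag{6}$$

We fix this anchor.

**What a probe near the target reveals.** Note that $R_I\in(\frac1{2kH},\frac1{kH}]$ and that $R_i>\frac1{kH}$ for $i<I$. Suppose that $x\in\mathcal C(\hat P_0)$ and $\|x-\bar x\|_2\le R$, where $R\ge\frac1{2kH}$. Let $\hat M=(\hat P,\hat r)$ be a probe of $\pi_x$. By Lemma 1(c), $\|x^{\pi_x}_{P_0}-x^*\|_2\le R+2\eta$. Also $(2\kappa+1)\eta\le3\kappa/(8kH)\le\kappa R$. Lemma 1(a) then gives

$$\Delta(M_{\pi_x},M^*)\le2\kappa R,\qquad\Delta(\hat M,M^*)\le2\kappa R.\tag{7}$$

Define

$$q=r^*-\hat r+\gamma(P^*-\hat P)V^*-\lambda(z^*-z(x)).$$

The map $z$ is nonexpansive, so $\|q\|_2\le2\kappa R+\lambda(R+\eta)\le3\lambda R$. By construction,

$$\hat r-\lambda z(x)+q+\gamma\hat PV^*-V^*=\psi^*.\tag{8}$$

Hence $V^*$ and $\psi^*$ are the optimal value function and the advantage function of $(\hat P,\ \hat r-\lambda z(x)+q)$.

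**Retraining halves the distance.** We show by induction that the vectors $w_i,w_i'$ can be chosen so that $\|x_i-\bar x\|_2\le R_i$ for all $i\le I$. This holds for $i=0$, since $R_0=2$. Assume it for some $i<I$, and apply the previous step with $x=x_i$ and $R=R_i$.

By Lemma 2 below, some $w_i\in Z_n$ satisfies

$$\|q-3\lambda Rw_i/\sqrt\ell\|_\infty\le3\lambda R/\sqrt\ell.$$

Optimal values are $H$-Lipschitz in the reward in the sup norm. By (8), this choice gives

$$\|V^*-U\|_2\le3\lambda H\sqrt{|S|}\,R/\sqrt\ell.$$

Now apply Lemma 2 to $W^\top(V^*-U)$. Since $\ell=6\lambda$, some $w_i'\in Z_{|S|}$ makes $\hat V=U+\frac12H\sqrt{|S|}RWw_i'$ satisfy

$$\|W^\top(V^*-\hat V)\|_\infty\le\tfrac12H\sqrt{|S|}\,R.$$

The columns of $DW$ are orthogonal, so $\|DWv\|_2\le\|D\|_2\|v\|_\infty$ for every $v$. By Lemma 1(a), $H\sqrt{|S|}\|D\|_2\le\sqrt2\kappa+2\eta\le2\kappa$. It follows that $\|D(V^*-\hat V)\|_2\le\kappa R$.

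Let $g^*=r^*+\gamma(P^*-\hat P_0)V^*$. Then

$$g^*-g=\big[r^*-\hat r+\gamma(P^*-\hat P)V^*\big]+\gamma D(V^*-\hat V),$$

and (7) gives $\|g^*-g\|_2\le3\kappa R=\lambda R/4$.

We have $g^*-\lambda z^*=\psi^*+V^*-\gamma\hat P_0V^*$. By (4), the functions $\langle g^*-\lambda z^*,\cdot\rangle$ and $\langle\psi^*,\cdot\rangle$ differ by a constant on $\mathcal C(\hat P_0)$. Completing the square shows that $x_{i+1}$ maximizes

$$\langle\psi^*,y\rangle-\tfrac\lambda2\|y-\tilde c\|_2^2,\qquad\text{where }\tilde c=c+z^*+(g-g^*)/\lambda.$$

The first-order condition in the direction of $\bar x$, together with (5), gives

$$\lambda\langle\tilde c-x_{i+1},\ \bar x-x_{i+1}\rangle\le\langle\psi^*,\ x_{i+1}-\bar x\rangle\le0.$$

Therefore $\|\bar x-x_{i+1}\|_2^2\le\langle\bar x-\tilde c,\ \bar x-x_{i+1}\rangle$. By (5) and (6),

$$\|x_{i+1}-\bar x\|_2\le\|\tilde c-\bar x\|_2\le\frac1{8kH}+\eta+\frac R4\le\frac R2.$$

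This completes the induction.

**Rounding.** Apply (8) with $x=x_I$ and $R=R_I\le1/(kH)$. The advantages computed by the algorithm differ from $\psi^*$ by at most $2H\|q\|_\infty\le6\lambda/k$. So every pair with $\psi^*=0$ is admissible, and every admissible pair has $\psi^*\ge-12\lambda/k$.

In particular, $\bar x$ lies in the convex set onto which $x_I$ is projected, and so $\|y-\bar x\|_2\le R_I$. By (7), the candidate $\pi=\pi_y$ satisfies $\Delta(M_\pi,M^*)\le2\kappa/k$.

By (4), every policy $\pi'$ satisfies

$$J_{M^*}(\pi')=(1-\gamma)\langle\rho,V^*\rangle+\langle x^{\pi'}_{P^*},\ \psi^*+\lambda z^*\rangle.$$

The last term is at most $\lambda/k$ for every $\pi'$. For $\pi'=\pi$ it is at least $-12\lambda/k$, because $\pi$ uses admissible actions at all states. By Lemma 1(b), the suboptimality of $\pi$ in $M_\pi$ is at most $(13\lambda+4\kappa)/k=160\kappa/k$.

Step 3 estimates the suboptimality of each candidate to within $2\eta$. The gap of the output is therefore at most $160\kappa/k+4\eta\le161\kappa/k\le\delta$.

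**Counting.** There are at most $(8nk^2H+1)^{\min\{k,n\}}$ anchors. This is $(nH)^{O(k)}$, because $k^{\min\{k,n\}}\le(en)^k$. By Lemma 2 there are at most $(2n+1)^{2\ell I}$ sequences per anchor, and each branch uses $I+2$ probes. Finally, $k=O(\kappa/\delta)$ and

$$\ell I=O\big(\kappa\ln(e+\kappa H)+\kappa\ln(e/\delta)\big)=O\big(\kappa\ln(e+\kappa H)+\kappa/\delta\big).$$

The length of a probe follows from (3) and $\eta=\Omega\big(\delta/(H(1+\kappa))\big)$. ∎

The proof used the following rounding lemma.

**Lemma 2.** *For every real $\ell>0$ we have $|Z_m|\le(2m+1)^\ell$. If $v\in\mathbb R^m$ and $\|v\|_2\le B$, then some $w\in Z_m$ satisfies $\|v-Bw/\sqrt\ell\|_\infty\le B/\sqrt\ell$.*

*Proof.* An integer vector satisfies $\|w\|_1\le\|w\|_2^2$. Each $w\in Z_m$ is therefore a sum of $\lfloor\ell\rfloor$ vectors, each of which is zero or a signed basis vector. For the second claim, round every entry of $\sqrt\ell\,v/B$ toward zero. ∎

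### B.2 ARR with Finite Samples (Theorem 2)

*Proof of Theorem 2.* It suffices to implement an $\eta$-probe of any policy $\pi$, from any history, with failure probability $p'$. Put

$$\nu=\frac{\eta}{H\sqrt{|S|}},\qquad\xi=\min\Big\{1,\frac{\nu}{4H\kappa}\Big\},\qquad\sigma=\frac{\nu}{8\sqrt{n|S|}}.$$

Hold the policy $\pi'=(1-\xi)\pi+\xi\cdot\text{uniform}$. The performance difference identity, applied to rewards in $[-1,1]^n$, gives $\|x_Q^{\pi'}-x_Q^\pi\|_1\le2H\xi$. Since $L\le\kappa$, (2) gives $\operatorname{dist}(M_{\pi'},M_\pi)\le\nu/2$.

After $\lceil(1-\epsilon)^{-1}\ln(3\sqrt n/\sigma)\rceil$ rounds, every entry of the current environment stays within $\sigma$ of the corresponding entry of $M_{\pi'}$. Each round samples any given pair with conditional probability at least $\mu=(1-\gamma)\rho_{\min}\xi/|A|$.

Let $m=\lceil\sigma^{-2}\ln(4n|S|/p')\rceil$, and continue for $\lceil2m/\mu\rceil$ rounds. By a Chernoff bound, all pairs are sampled at least $m$ times, except with probability $ne^{-m/4}\le p'/2$. Estimate each reward and each transition row by averaging the first $m$ samples of that pair. By the Azuma–Hoeffding inequality, all estimated entries are within $2\sigma$ of those of $M_{\pi'}$, except with probability $2n|S|e^{-2m\sigma^2}\le p'/2$. In that case

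$$\operatorname{dist}(\hat M,M_{\pi'})\le4\sigma\sqrt{n|S|}=\nu/2,$$

so $\hat M$ is an $\eta$-probe of $\pi$.

Take $p'$ to be $p$ divided by the number of probes. The logarithm of that number is polynomial in the stated parameters, and a union bound completes the proof. ∎

## C Proof of the Lower Bound (Theorem 3)

### C.1 Preparations for the Proof

In this appendix and the next, $k$ denotes a number of states. Let $\beta=1/100$ and $\theta=1-1/|A|\ge1/2$. On $\mathbb R^{k\times|A|}$ use the inner product

$$(f,f')=\frac1{\theta k}\sum_{s,a}f(s,a)f'(s,a),$$

with norm $|\cdot|$. For a policy $\pi$ on $k$ states put $\bar\pi=\pi-1/|A|$. Then $|\bar\pi|\le1$, with equality for deterministic policies.

**Lemma 3.** *There is an absolute constant $c_1>0$ such that, for every fixed policy $\pi$ and a uniformly random deterministic policy $v$,*

$$\Pr\big(|(\bar\pi,\bar v)|>\beta\big)\le2|A|^{-c_1k}.$$

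*Proof.* We have $(\bar\pi,\bar v)=\frac1{\theta k}\sum_s(X_s-1/|A|)$, where the variables $X_s=\pi(v(s)|s)\in[0,1]$ are independent with mean $1/|A|$.

If $|A|\le(2e/\beta)^2$, Hoeffding's bound $2e^{-k\beta^2/2}$ suffices. Otherwise $(\bar\pi,\bar v)\ge-1/(|A|-1)\ge-\beta$ always holds, and Chernoff's bound gives

$$\Pr\Big(\sum_sX_s\ge\beta k/2\Big)\le\Big(\frac{2e}{\beta|A|}\Big)^{\beta k/2}\le|A|^{-\beta k/4}.\qquad∎$$

The next lemma gives a map whose approximate fixed points all lie at the end of a path.

**Lemma 4.** *For every $N\ge2$ there is a map $F$ from $\mathbb R^{\{0,\dots,N\}}$ to the probability vectors on $\{0,\dots,N\}$ with the following properties.*

*(a) $\|F(b)-F(b')\|_1\le324\|b-b'\|_\infty$.*

*(b) If $m\ge0$ and $b_i=0$ for all $i>m$, then $F(b)$ is supported on indices at most $m+2$.*

*(c) If $\|F(b)-b\|_\infty<1/32$, then $\max\{b_{N-1},b_N\}>0$.*

*Proof.* Let $\Gamma$ be the piecewise linear path with $\Gamma(i)=e_i$ for $i=0,\dots,N$, extended to be constant for arguments below $0$ and above $N$. Let $\omega(b)=32\min_u\|b-\Gamma(u)\|_\infty$.

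Suppose $\omega(b)<4$. Then $b$ is at distance less than $1/8$ from some segment $[e_j,e_{j+1}]$. Only $b_j$ and $b_{j+1}$ can exceed $1/8$, and $b_j+b_{j+1}>3/4$. Hence

$$t(b)=\frac{\sum_ii\,(b_i-1/8)_+}{\sum_i(b_i-1/8)_+}$$

lies in $[j,j+1]$, and its denominator exceeds $1/2$. The same $j$ works in a neighborhood of $b$, so $t$ is locally $2$-Lipschitz in the sup norm. Define

$$F(b)=\begin{cases}\Gamma(t+2),&\omega\le1,\\ \Gamma(t+6-4\omega),&1\le\omega\le2,\\ (3-\omega)\Gamma(t-2)+(\omega-2)e_0,&2\le\omega\le3,\\ e_0,&\omega\ge3.\end{cases}$$

(a) The path $\Gamma$ is $2$-Lipschitz into $\ell_1$. The shift added to $t$ is $128$-Lipschitz in $b$, and the mixing weight on $e_0$ is $32$-Lipschitz. So $F$ is locally Lipschitz on $\{\omega<4\}$ with constant $2(2+128)+2\cdot32=324$. It is constant on $\{\omega>3\}$. These two open sets cover the space, which proves (a).

(b) This holds because $t(b)\le m$ wherever $t$ is defined.

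(c) Suppose $\|F(b)-b\|_\infty<1/32$. If $F(b)$ lies on the path, then $\omega<1$. This rules out $1\le\omega\le2$ and $\omega\ge3$. It also rules out $2<\omega<3$ with $j=0$, where $F(b)=e_0$.

If $2<\omega<3$ and $j\ge1$, then $F(b)$ is supported on indices at most $j-1$. If $\omega<1$ and $j\le N-2$, it is supported on indices at least $j+2$. Both cases contradict $\max\{b_j,b_{j+1}\}>3/8$. Hence $\omega<1$ and $j=N-1$, which proves (c). ∎

### C.2 Proof of Theorem 3

**A hard map on policies.** Let $T=\lfloor|A|^{c_1k/4}\rfloor$ and $N=2T+2$. Draw independent uniform deterministic policies $v_0,\dots,v_N$ on $k$ states, and set

$$b_j(\pi)=\big((\bar\pi,\bar v_j)-\beta\big)_+,\qquad G(\pi)=\sum_jF_j(b(\pi))\,v_j.$$

Then $G(\pi)$ is a policy. By Lemma 4(a), $G$ is $324$-Lipschitz in $|\cdot|$ for every outcome of the draw.

We claim that, once $k$ exceeds an absolute constant, any algorithm making $T$ queries to $G$ outputs a policy with $|G(\pi)-\pi|>\beta$ with probability at least $1/2$.

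Fix the algorithm's internal randomness, and regard its output as query $T+1$. Consider a modified interaction in which query $i$ is answered after setting $b_j=0$ for all $j>2(i-1)$. By Lemma 4(b) and induction, the $i$-th query $\pi_i$ of this interaction depends only on $v_0,\dots,v_{2(i-1)}$. By Lemma 3 and a union bound, the following statements both hold except with probability $2(N+1)^2|A|^{-c_1k}\le50|A|^{-c_1k/2}\le1/2$:

- $|(\bar\pi_i,\bar v_j)|\le\beta$ for all $i\le T+1$ and $j>2(i-1)$.
- $|(\bar v_i,\bar v_j)|\le\beta$ for all $i\ne j$.

By the first statement, the modified interaction coincides with the true one, and the output $\pi$ has $b_{N-1}(\pi)=b_N(\pi)=0$. Suppose that $|G(\pi)-\pi|\le\beta$. The second statement then gives $|(\bar\pi,\bar v_j)-F_j(b(\pi))|\le2\beta$ for every $j$. Hence $\|b(\pi)-F(b(\pi))\|_\infty\le3\beta<1/32$, contradicting Lemma 4(c). This proves the claim.

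**Two families of environments.** Let $0<\alpha\le1/2$ and $k\le n_0:=\lfloor|S|/3\rfloor$. Let $\rho$ be uniform on $k$ *decision states*. For $f\in[-1,1]^{k\times|A|}$ define an environment $M^f$ as follows. States not mentioned are absorbing and have reward zero.

- *Only the rewards respond.* Each decision state is absorbing, with $r(s,a)=\frac12+\alpha f(s,a)$.
- *General case.* There are $n_0$ absorbing good states of reward $1$ and $n_0$ absorbing bad states of reward $0$. A decision state $s$ has reward $0$ and loops with probability $\gamma$. Under action $a$ it moves to a uniform good state with probability $(1-\gamma)(\frac12+\alpha f(s,a))$. The remaining probability goes to a uniform bad state.

Let $\mathcal M$ be the set of all $M^f$, which is closed and convex. For every kernel in $\mathcal M$, the occupancy of a pair at a decision state is $\pi(a|s)/k$ in the first family and $\pi(a|s)/((1+\gamma)k)$ in the second. Therefore

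$$J_{M^f}(\pi)=\zeta\Big(\frac12+\frac\alpha k\sum_{s,a}\pi(a|s)f(s,a)\Big),\tag{9}$$

where $\zeta=1$ in the first family and $\zeta=\gamma/(1+\gamma)\ge1/3$ in the second.

The distance between $M^f$ and $M^{f'}$ is $\alpha\|f-f'\|_2$ in the first family and $(1-\gamma)\alpha\sqrt{2/n_0}\,\|f-f'\|_2$ in the second. Since $n_0\ge|S|/5$, both families satisfy

$$\operatorname{dist}(M^f,M^{f'})\le\sqrt{10}\,\alpha\,\frac L\kappa\,\|f-f'\|_2.\tag{10}$$

**The instance.** Take $\alpha=6\delta/\beta^2$, which is at most $1/2$ for small $c_0$, and take

$$k=\min\Big\{\Big\lfloor\frac{\kappa}{2100\,\alpha}\Big\rfloor,\ n_0\Big\}.$$

Restrict policies to the decision states, and define

$$M_\pi=M^{G(\pi)-\pi},\qquad\Phi(\pi,M)=\epsilon M+(1-\epsilon)M_\pi.$$

The initial environment is the one with $f=0$.

The map $\pi\mapsto G(\pi)-\pi$ is $325$-Lipschitz, and $\|\pi-\pi'\|_2\le2k\|x_Q^\pi-x_Q^{\pi'}\|_2$. By (10) and the choice of $k$,

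$$\operatorname{dist}(M_\pi,M_{\pi'})\le L\|x_Q^\pi-x_Q^{\pi'}\|_2.$$

Hence Assumption 1 holds with the prescribed $\iota$ and $\epsilon$.

Each round can be simulated with one query to $G$. By the claim, a learner that uses at most $T$ rounds outputs a policy $\pi$ with $|G(\pi)-\pi|>\beta$ with probability at least $1/2$. For such a policy, (9) gives

$$J_{M_\pi}(G(\pi))-J_{M_\pi}(\pi)=\zeta\alpha\theta\,|G(\pi)-\pi|^2>\alpha\beta^2/6=\delta.$$

By averaging, some fixed choice of $v_0,\dots,v_N$ makes the learner fail with probability at least $1/2$. If $C_0$ is large enough, then $k$ exceeds the required constant and $k=\Omega(K)$. This proves the theorem. ∎

**Remark.** One may insist that the sensitivity inequality hold for occupancy measures of *arbitrary* kernels, including those outside $\mathcal M$. Every such measure has $\sum_ad(s,a)\ge1/k$ at the decision states. For $|A|=2$, the policies of two such measures therefore satisfy $\|\pi-\pi'\|_2\le3k\|d-d'\|_2$. Dividing the first term in the choice of $k$ by $3H$ makes our instances satisfy this stronger requirement. The lower bound becomes $2^{\Omega(\min\{\kappa/(H\delta),|S|\})}$, which for fixed $\gamma$ still matches Theorem 1 up to logarithmic factors in the exponent.

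## D Proofs for Performatively Optimal Policies (Theorem 4)

*Proof of part 1.* Let $\tau=\delta/(8\kappa)$ and $m=\lceil\tau^{-2}\rceil$, and use probes of accuracy $\eta=\delta/(20\max\{1,\kappa\})$. Let $\mathcal N$ be the set of empirical distributions of $m$ state-action pairs, so that $|\mathcal N|\le n^m$. The empirical distribution of $m$ independent draws has expected squared Euclidean error at most $1/m$. Hence every probability vector is within $\tau$ of a point of $\mathcal N$. This is Maurey's argument; see Barman (2015).

Probe the uniform policy to obtain $\hat P_0$. For each pair $y,y'\in\mathcal N$, do the following.

1. Project $y$ onto $\mathcal C(\hat P_0)$ to obtain $x$. Probe $\pi_x$ to obtain $\hat M=(\hat P,\hat r)$.
2. Maximize $\langle\hat r,x'\rangle$ over $x'\in\mathcal C(\hat P)$ subject to $\|x'-y'\|_2\le\tau$. If this is feasible, record the candidate $\pi_{x'}$.

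Probe every candidate, and return one with the largest estimated return. This uses $n^{O(m)}$ probes.

Let $\pi^\circ$ be any policy. Choose $y$ within $\tau$ of $x^{\pi^\circ}_{\hat P_0}$. Projection does not increase this distance, so Lemma 1(a) and (c) give

$$\Delta(\hat M,M_{\pi^\circ})\le\kappa(\tau+2\eta)+\eta.$$

We use one probe of $\pi_x$ for all $y'$, so we may next choose $y'$ within $\tau$ of $x^{\pi^\circ}_{\hat P}$. The resulting candidate $\pi$ satisfies $J_{\hat M}(\pi)\ge J_{\hat M}(\pi^\circ)$ and $\|x^\pi_{\hat P}-x^{\pi^\circ}_{\hat P}\|_2\le2\tau$. Lemma 1(a) with $Q=P_{\pi_x}$, together with Lemma 1(c), gives

$$\Delta(M_\pi,M_{\pi^\circ})\le\kappa(2\tau+2\eta).$$

Three applications of Lemma 1(b) now yield

$$J_{M_\pi}(\pi)\ge J_{M_{\pi^\circ}}(\pi^\circ)-4\kappa\tau-6\kappa\eta-2\eta.$$

The final selection loses at most another $2\eta$, so the total loss is at most $\delta$. ∎

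*Proof of part 2.* Use the environments of Appendix C.2 with a single decision state $s_0$, now of initial probability $1/2$. Add $k$ absorbing states of reward zero, each of initial probability $1/(2k)$. Take

$$\alpha=13\delta,\qquad k=\min\big\{\lfloor(\kappa/(10\alpha))^2\rfloor,\ n_0-1\big\}.$$

Draw a uniform deterministic policy $v$ on the $k$ added states, and let

$$\varphi(\pi)=\big((\bar\pi,\bar v)-\tfrac12\big)_+,$$

where $\pi$ is restricted to those states. Let $M_\pi=M^f$ with $f(s_0,1)=\varphi(\pi)$ and $f(s_0,a)=0$ for $a\ne1$. Define $\Phi$ and the initial environment as before.

On the added states we have $x_Q^\pi=\pi/(2k)$. Hence

$$|\varphi(\pi)-\varphi(\pi')|\le|\pi-\pi'|\le3\sqrt k\,\|x_Q^\pi-x_Q^{\pi'}\|_2.$$

By (10) and the choice of $k$, Assumption 1 holds. The performative return is

$$J_{M_\pi}(\pi)=\frac\zeta2\Big(\frac12+\alpha\,\varphi(\pi)\,\pi(1|s_0)\Big).$$

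The policy that follows $v$ and takes action $1$ at $s_0$ beats every policy with $\varphi=0$ by $\zeta\alpha/4\ge\alpha/12>\delta$.

As long as all deployed policies have $\varphi=0$, the environment does not change. Consider the run in which it never changes. The $T$ deployments and the output of that run are independent of $v$. By Lemma 3, they all have $\varphi=0$ except with probability $2(T+1)|A|^{-c_1k}$, and in that case this run is the true one.

For $T\le|A|^{c_1k/2}$ and $k$ above an absolute constant, this probability is at most $1/2$. Averaging over $v$ and using $k=\Omega(K)$ completes the proof. ∎
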